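\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{A Short Proof of Achievability for Asynchronous Gaussian Interference Channels with Stochastic Data Arrival}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the two-user Gaussian interference channel with stochastic data arrival (GIC-SDA). Each transmitter sends a fixed number of bursts, each as soon as its buffer holds enough bits. Moshksar found an achievable region for this channel with Gaussian codebooks, short Gaussian preambles and receivers that treat interference as noise. He assumed that a user with more than one burst has a codebook rate above its data arrival rate. A short and self-contained proof of his result is given for the same transmitters and under the same assumption. Each receiver computes one likelihood ratio, averaged over all possible patterns of interference. Two elementary estimates on this ratio serve both to locate the bursts exactly and to decode them. The proof does not distinguish between the ways in which bursts overlap, and it excludes no value of the delay between the users. The closed-form rates of the symmetric channel, for two or more bursts per user and a delay shorter than one burst, follow from the signs of a piecewise linear function at two points.
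\end{abstract}

\section{Introduction}
\subsection{Summary of prior art}
Coding theorems for the Gaussian interference channel, such as the one in \cite{etw}, usually suppose that data is always waiting and that the codewords of the two users are aligned. Moshksar \cite{M16} removed both suppositions. In his model, bits reach each transmitter (Tx) at random, and a burst leaves once enough of them have accumulated. The receiver (Rx) does not know when this happens, and interference may hit only some parts of a codeword. Earlier models with random arrivals or asynchronous bursts appear in \cite[Ch.~24]{EK} and \cite{MK}.

The main result of \cite{M16} is an achievability theorem. It consists of the conditions for decoding each codeword in Propositions~5--7 of that paper, and the region of codebook rates assembled from them in its Section~VI. The proof occupies Sections~III and~IV and Appendices~C--H there. Each receiver first finds the bursts of both users with the sequential typicality detector of \cite{CTW}. This step uses four joint densities, excludes certain delays, and splits dependent sums into independent parts in order to apply Bernstein's inequality. The receiver then cuts a codeword at the edges of the interfering bursts and tests each piece for typicality. The pieces have random lengths, and each arrangement of them has its own decoder and error analysis. The sequel \cite{M21} studies outage on memoryless interference channels, and it also appeals to sequential typicality for the arrival times.

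The tools used below are classical. Comparing a likelihood ratio with a threshold goes back to Feinstein \cite{Fe} and Shannon \cite{Sh}. That a decoder can afford to allow for polynomially many channels is known from compound channels \cite{BBT}; a general formulation is given by Lomnitz and Feder \cite{LF}. Products of likelihood ratios with mean one are the basis of sequential analysis \cite{Wa}. For a single link, exact synchronization combined with universal decoding was studied by Polyanskiy \cite{Po}.

\subsection{Contributions}
We prove the achievability theorem of \cite{M16} without changing the transmitters. Three observations shorten the argument.

1- The receiver need not find the interference. A window of $m$ slots admits only polynomially many interference patterns, so averaging the likelihood ratio over them costs $O(\log m)$ bits.

2- The averaged ratio has mean exactly one for a wrong codeword. It also has mean exactly one for a misaligned preamble, even if the window overlaps the true preamble. Markov's inequality therefore controls both kinds of false alarm.

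3- For the correct word and pattern, the logarithm of the ratio is one sum over the whole window. Its mean depends only on the number of slots that are hit, and its variance is $O(m)$. No piece of the window is examined separately.

These facts form Lemma~\ref{lem}. Applied to the preamble, the lemma gives the arrival times (Proposition~\ref{sync}). Applied to the codebook, it gives the main result (Proposition~\ref{main}). The conclusion is slightly stronger than in \cite{M16}: every delay is allowed, and a receiver can decode without the other user's preamble. We also give a short derivation of the closed form for the symmetric channel (Proposition~\ref{sym}).

The rates themselves are Moshksar's. So is their description in terms of overlap lengths, which closes Section~IV of \cite{M16} as a rule for recovering the inequalities. Our contribution is the proof. The delay comparison with synchronous transmission, the converse statement in Corollary~1 and the numerical studies of \cite{M16} are separate matters and are not treated here.

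\subsection{Notation}
Bold letters denote random variables, and their limits are in probability as $n\to\infty$. An event holds \emph{with high probability} if its probability tends to one. We write $i':=3-i$ and $x^+:=\max\{x,0\}$. The $\mathrm{N}(0,v)$ density is $\mathrm{g}(\cdot\,;v)$. Logarithms are binary, and $\mathsf{C}(x):=\frac12\log(1+x)$.

\section{System Model}
\subsection{Signalling and channel model}
The model is that of \cite{M16}. In slot $t=0,1,\dots$, Rx~$i$ observes
\begin{equation}\label{channel}
\bs y_{i,t}=\bs x_{i,t}+\sqrt{a_{i'}}\,\bs x_{i',t}+\bs z_{i,t},\qquad i=1,2,
\end{equation}
where $a_1,a_2\ge0$ and the noise samples are independent $\mathrm N(0,1)$ variables.

Fix positive numbers $\eta_i,\theta_i,\gamma_i$ and positive integers $N_i$. Tx~$i$ has $2^{\lfloor n\eta_i\rfloor}$ codewords of length $n_i:=\lfloor n\theta_i\rfloor$ and one preamble $\bs s_i'$ of length $n'$. We call all of these its \emph{words}. The entries of the words of Tx~$i$ are $\mathrm N(0,\gamma_i)$. All entries of both users are independent of one another, of the noise and of the data. Probabilities include the average over the words. We take
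\begin{equation}\label{pre}
n'=o(n),\qquad n'\ge c_0\log n,
\end{equation}
where $c_0$ is a large enough constant depending only on $a_1,a_2,\gamma_1,\gamma_2$. A lower bound of this kind is also needed for the estimate in \cite[Prop.~3]{M16} to vanish.

A \emph{burst} is the preamble followed by a codeword. Tx~$i$ sends $N_i$ bursts, all from the same codebook, and is silent otherwise. The rates of a clean slot and of a slot with interference are
\begin{equation}
\phi_i:=\mathsf C(\gamma_i),\qquad \psi_i:=\mathsf C\Big(\frac{\gamma_i}{1+a_{i'}\gamma_{i'}}\Big),\qquad \phi_i\ge\psi_i>0 .
\end{equation}

\subsection{Data arrival and Tx-Tx asynchrony}
Source~$i$ starts in slot $\lfloor n\nu_i\rfloor$, where $\nu_1,\nu_2\ge0$ are unknown to the receivers. From then on it delivers $k_i$ bits with probability $q_i>0$ in each slot, independently across slots and users. Put $\lambda_i:=k_iq_i$ and $\mu_i:=\eta_i/\lambda_i$. As in \cite{M16}, we assume throughout that
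\begin{equation}\label{stab}
\mu_i>\theta_i\quad\text{whenever } N_i>1 .
\end{equation}

Let $\bs\xi_i^{(j)}$ be the slot in which the number of delivered bits first reaches $j\lfloor n\eta_i\rfloor$. Burst $j$ carries the $j$th group of $\lfloor n\eta_i\rfloor$ bits and begins in slot $\bs\tau_i^{(j)}+1$. Written as in \cite{M21}, the \emph{arrival times} $\bs\tau_i^{(j)}$ are given by
\begin{equation}\label{rec}
\bs\tau_i^{(1)}=\bs\xi_i^{(1)},\qquad
\bs\tau_i^{(j)}=\max\big\{\bs\xi_i^{(j)},\,\bs\tau_i^{(j-1)}+n'+n_i\big\}.
\end{equation}
Transmission is \emph{immediate} if $\bs\tau_i^{(j)}=\bs\xi_i^{(j)}$ for all $j\le N_i$.

The variable $\bs\xi_i^{(j)}-\lfloor n\nu_i\rfloor+1$ is a sum of $\lceil j\lfloor n\eta_i\rfloor/k_i\rceil$ independent geometric variables of mean $1/q_i$. Hence $\bs\xi_i^{(j)}/n\to j\mu_i+\nu_i$ by the law of large numbers. By \eqref{stab}, consecutive $\bs\xi_i^{(j)}$ differ by more than $n'+n_i$ with high probability, and transmission is then immediate. Also, \eqref{rec} gives $\bs\tau_i^{(j)}\le\bs\xi_i^{(j)}+j(n'+n_i)$. Therefore
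\begin{equation}\label{lln}
\bs\tau_i^{(j)}/n\to j\mu_i+\nu_i,\qquad \EE\big[\bs\tau_i^{(j)}\big]=O(n).
\end{equation}

\subsection{Average power and average rate}
The activity period of Tx~$i$ runs from slot $\lfloor n\nu_i\rfloor$ to the end of its last burst. By \eqref{lln}, its length divided by $n$ tends to $N_i\mu_i+\theta_i$. By the law of large numbers, the energy of each burst divided by $n$ tends to $\theta_i\gamma_i$. The average power and rate over this period thus satisfy
\begin{equation}\label{power}
\bs Q_i\to\frac{N_i\theta_i\gamma_i}{N_i\mu_i+\theta_i},\qquad
\bs R_i\to\frac{N_i\eta_i}{N_i\mu_i+\theta_i}.
\end{equation}
The power constraint is $\bs Q_i\le P_i$.

\section{Estimating the arrival times}
Fix a receiver $i$. Let $\mathcal V_m$ be the set of vectors $(v_1,\dots,v_m)$ that equal $1+a_{i'}\gamma_{i'}$ on a union of at most $N_{i'}$ intervals of indices, and equal $1$ elsewhere. It contains every possible variance profile of noise plus interference on $m$ consecutive slots. An interval is fixed by its two ends, so
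\begin{equation}\label{count}
|\mathcal V_m|\le(m+1)^{2N_{i'}}.
\end{equation}
The \emph{score} of a word $\bs s=(\bs s_1,\dots,\bs s_m)$ of Tx~$i$ on the window $\{t+1,\dots,t+m\}$ is
\begin{equation}\label{score}
\Lambda(\bs s,t):=\frac1{|\mathcal V_m|}\sum_{v\in\mathcal V_m}\ \prod_{l=1}^m
\frac{\mathrm g(\bs y_{i,t+l}-\bs s_l;\,v_l)}{\mathrm g(\bs y_{i,t+l};\,\gamma_i+v_l)} .
\end{equation}
Rx~$i$ uses no other statistic. It scans $t=0,1,\dots$ and \emph{marks} $t$ whenever $\Lambda(\bs s_i',t)\ge2^{n'\psi_i/2}$.

\begin{proposition}\label{sync}
Assume \eqref{pre} and \eqref{stab}, and let $\nu_1,\nu_2\ge0$ be arbitrary. With high probability, the first $N_i$ marks of Rx~$i$ are exactly $\bs\tau_i^{(1)},\dots,\bs\tau_i^{(N_i)}$. If $a_{i'}>0$ and Rx~$i$ knows $\bs s'_{i'}$, it can also find all arrival times of Tx~$i'$ exactly, with high probability.
\end{proposition}
\begin{proof}
See Appendix~B.
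\end{proof}

The second assertion recovers the transmitter identification of \cite[Sec.~III]{M16}. Decoding does not rely on it.

\section{Decoding and the achievability result}
Let $\hat{\bs\tau}_i^{(j)}$ be the $j$th mark. Rx~$i$ decodes burst $j$ by choosing a codeword $\bs s$ that maximizes $\Lambda(\bs s,\hat{\bs\tau}_i^{(j)}+n')$. A missing mark counts as an error. If the mark is correct, the decision is made at the end of the burst.

By \eqref{lln}, after time is divided by $n$, burst $j$ of Tx~$i$ occupies in the limit the interval
\[
\mathcal J_{i,j}:=(j\mu_i+\nu_i,\ j\mu_i+\nu_i+\theta_i).
\]
The length of the part of it covered by the other user is
\begin{equation}\label{overlap}
\ell_{i,j}:=\sum_{j'=1}^{N_{i'}}\big|\mathcal J_{i,j}\cap\mathcal J_{i',j'}\big| .
\end{equation}

\begin{proposition}[Main result]\label{main}
Assume \eqref{pre} and \eqref{stab}. Let $\nu_1,\nu_2\ge0$, $i\in\{1,2\}$ and $1\le j\le N_i$ be arbitrary. If
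\begin{equation}\label{cond}
\eta_i<(\theta_i-\ell_{i,j})\phi_i+\ell_{i,j}\psi_i ,
\end{equation}
then Rx~$i$ decodes the $j$th message of Tx~$i$ correctly with high probability.
\end{proposition}
\begin{proof}
See Appendix~C.
\end{proof}

Nothing is assumed about whether the other bursts can be decoded.

\textbf{Remark}- Every decoding condition of \cite[Sec.~IV]{M16} is an instance of \eqref{cond}. That paper assumes that no endpoint of an interval $\mathcal J_{1,j_1}$ equals an endpoint of an interval $\mathcal J_{2,j_2}$. It denotes by $\omega^-$ and $\omega^+$ the indices of the bursts of Tx~$i'$ that cover the left and right ends of $\mathcal J_{i,j}$, with $0$ meaning none. Let $\omega$ be the number of bursts of Tx~$i'$ lying inside $\mathcal J_{i,j}$. Adding lengths gives the following values.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Arrangement & $\ell_{i,j}$ & Condition in \cite{M16}\\ \hline
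$\omega^-=\omega^+>0$ & $\theta_i$ & Prop.~5\\
$0<\omega^-<\omega^+$ & $\theta_i-(1+\omega)(\mu_{i'}-\theta_{i'})$ & Prop.~5\\
$\omega^->0=\omega^+$ & $(\omega^-\mu_{i'}+\nu_{i'}+\theta_{i'})-(j\mu_i+\nu_i)+\omega\theta_{i'}$ & Prop.~6\\
$\omega^-=0<\omega^+$ & $(j\mu_i+\nu_i+\theta_i)-(\omega^+\mu_{i'}+\nu_{i'})+\omega\theta_{i'}$ & Prop.~7\\
$\omega^-=\omega^+=0$ & $\omega\theta_{i'}$ & after Prop.~7\\ \hline
\end{tabular}
\end{center}
Substituting a row in \eqref{cond}, with $\mu_i=\eta_i/\lambda_i$, gives exactly the cited inequality. The table serves only for this comparison and plays no part in the proof.

\section{The admissible set and outage}
Let $\mathcal A^*$ be the set of $(\nu_1,\nu_2)$ for which \eqref{cond} holds for all $i$ and $j$. In \cite{M16}, a \emph{state} is an ordering of the endpoints of the intervals $\mathcal J_{i,j}$. Its geometric constraints say that this ordering occurs, and its reliability constraints are the corresponding instances of \eqref{cond}. The admissible set of \cite[Sec.~V]{M16} is the union of the resulting sets over all states. It is therefore $\mathcal A^*$ without the delays at which endpoints coincide.

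Neither the words nor the receivers depend on $\nu_1,\nu_2$. Suppose these are drawn from a fixed distribution, independently of the other randomness. Proposition~\ref{main} and dominated convergence then give the outage bound
\[
\limsup_{n\to\infty}\PP(\text{some message is decoded wrongly})\le\PP\big((\bs\nu_1,\bs\nu_2)\notin\mathcal A^*\big).
\]

\section{The achievable region}
\subsection{The General Model}
Fix $N_i,\theta_i,\nu_i$, and write $\eta_i=\theta_iR_{c,i}$, so that $R_{c,i}$ is the codebook rate. As in the constraints of \cite[Sec.~VI]{M16}, only $N_i$ bursts of Tx~$i$ are present on the channel. Let $\mathcal R^*$ be the set of pairs $(R_{c,1},R_{c,2})$ for which there are $\gamma_1,\gamma_2>0$ such that, for $i=1,2$,
\begin{equation}\label{region}
\lambda_i\mathbf 1_{N_i>1}<R_{c,i}<\phi_i-\frac{\phi_i-\psi_i}{\theta_i}\max_j\ell_{i,j},
\qquad \gamma_i<\Big(\frac1{N_i}+\frac{R_{c,i}}{\lambda_i}\Big)P_i .
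\end{equation}
Allowing equality in the last condition adds no pairs, because the other conditions survive a small decrease of $\gamma_1,\gamma_2$.

\begin{corollary}
The set $\mathcal R^*$ contains the achievable region of \cite[Sec.~VI]{M16}. For every pair in $\mathcal R^*$, there are deterministic codebooks and preambles such that, with high probability, all bursts are sent immediately, both power constraints hold, and all messages are decoded correctly.
\end{corollary}
\begin{proof}
For fixed $\gamma_1,\gamma_2$ and a fixed state, the table turns \eqref{region} into the polyhedron of \cite{M16}. The region there is the union of these polyhedra.

The three inequalities in \eqref{region} are, in order, assumption \eqref{stab}, condition \eqref{cond} for every $j$, and the statement that the limit of $\bs Q_i$ in \eqref{power} is below $P_i$. So the probability of any failure, averaged over the words, tends to zero. For each $n$, some choice of words does no worse than the average.
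\end{proof}

\subsection{The Symmetric Model}
Let the users share all parameters, including $R_c$ and $\gamma$, except that $\alpha:=\nu_2-\nu_1\ge0$. Drop the user index and write $\phi_\gamma,\psi_\gamma$ for the two rates. Let $\mathcal R_{\mathrm{sym}}$ be the set of $R_c$ that satisfy \eqref{region} for some $\gamma>0$. With $\mu=\theta R_c/\lambda$,
\[
|\mathcal J_{1,j}\cap\mathcal J_{2,j'}|=\big(\theta-|\alpha-(j-j')\mu|\big)^+ .
\]
By \eqref{stab}, this vanishes for $j<j'$. Hence, for both users and every $\alpha\ge0$,
\begin{equation}\label{lmax}
\max_j\ell_{i,j}=\sum_{d=0}^{N-1}\big(\theta-|\alpha-d\mu|\big)^+ .
\end{equation}
Indeed, each $\ell_{i,j}$ consists of some of these terms, while $\ell_{1,N}$ and $\ell_{2,1}$ contain them all. Formula \eqref{lmax} replaces the four families of cases in \cite[Sec.~VI.B]{M16} and leads to the closed form found there.

\begin{proposition}\label{sym}
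Let $N\ge2$, $a>0$ and $0\le\alpha<\theta$. Put
\[
F_\gamma:=\frac{2\psi_\gamma-\phi_\gamma}{1-(\phi_\gamma-\psi_\gamma)/\lambda},\qquad
G_\gamma:=\psi_\gamma+\frac\alpha\theta(\phi_\gamma-\psi_\gamma).
\]
Let $\bar\gamma_0,\bar\gamma_1,\bar\gamma_2$ be the positive roots of $\phi_\gamma=2\psi_\gamma$, $\psi_\gamma=\lambda$ and $G_\gamma=(1+\alpha/\theta)\lambda$, respectively, where a missing root is read as $\infty$. Then
\[
\mathcal R_{\mathrm{sym}}=\bigcup_{\gamma>0}\Big\{R_c\in\mathcal I_\gamma:\ R_c>\Big(\frac\gamma P-\frac1N\Big)\lambda\Big\},
\qquad
\mathcal I_\gamma:=\begin{cases}
\emptyset,&\gamma\le\min\{\bar\gamma_1,\bar\gamma_2\},\\
(\lambda,F_\gamma),&\bar\gamma_1<\gamma\le\bar\gamma_2,\\
(F_\gamma,G_\gamma),&\bar\gamma_2<\gamma\le\bar\gamma_1,\\
(\lambda,G_\gamma),&\gamma>\max\{\bar\gamma_1,\bar\gamma_2\}.
\end{cases}
\]
Moreover, $\bar\gamma_1\le\bar\gamma_2$ if $\lambda<\psi_{\bar\gamma_0}$, and $\bar\gamma_2\le\bar\gamma_1$ otherwise.
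\end{proposition}
\begin{proof}
See Appendix~D.
\end{proof}

\textbf{Remark}- This is \cite[Prop.~10]{M16}, where $\mathcal I_\gamma$ is written $(f(\gamma),g(\gamma))$. The statement there prints the equation for $\bar\gamma_2$ with right side $\lambda$. The correct right side is $(1+\alpha/\theta)\lambda$, as in Appendix~J of that paper.

\section{Conclusion}
In the GIC-SDA with a fixed number of bursts, there are only polynomially many interference patterns. A single likelihood ratio averaged over these patterns both synchronizes the receiver and decodes the data. Under \eqref{pre} and \eqref{stab}, this gives the achievable region of \cite{M16} for every delay, using only the law of large numbers and the inequalities of Markov and Chebyshev.

\section*{Appendix A; Two estimates on the score}
\begin{lem}\label{lem}
Condition on the arrival times and the messages of both users. Let $\bs s$ be a word of Tx~$i$ of length $m$, and consider the window $\{t+1,\dots,t+m\}$.
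\begin{enumerate}
\item[(a)] Suppose that the window meets at most one transmission of $\bs s$ and does not coincide with it. Then, for every $b>0$,
\[
\PP\big(\Lambda(\bs s,t)\ge b\big)\le1/b .
\]
\item[(b)] Suppose that $\bs s$ is sent exactly on the window, and that Tx~$i'$ transmits in $u$ of its slots. Then, for every $\delta>0$,
\[
\PP\big(\log\Lambda(\bs s,t)\le(m-u)\phi_i+u\psi_i-m\delta\big)\le c/m ,
\]
where $c$ depends only on $\delta$ and $N_{i'}$.
\end{enumerate}
\end{lem}
\begin{proof}
The conditioning does not change the law of the words or of the noise. Write $\bs y_l:=\bs y_{i,t+l}$ and $K:=N_{i'}$.

(a) Convolution of Gaussian densities gives, for every real $y$ and every $v>0$,
\begin{equation}\label{one}
\EE\Big[\frac{\mathrm g(y-\bs s_l;v)}{\mathrm g(y;\gamma_i+v)}\Big]=1 .
\end{equation}
Condition further on the noise and on all words other than $\bs s$, and take any one product in \eqref{score}.

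Suppose that the window meets no transmission of $\bs s$, or starts before the one it meets. Then each $\bs y_l$ is a function of $\bs s_1,\dots,\bs s_{l-1}$. So $\bs s_m$ occurs only in the last factor and does not affect $\bs y_m$. By \eqref{one}, integrating over $\bs s_m$ removes that factor. Integrating next over $\bs s_{m-1},\dots,\bs s_1$ shows that the product has mean one.

If the window starts after the transmission it meets, each $\bs y_l$ is a function of $\bs s_{l+1},\dots,\bs s_m$, and we integrate in the opposite order. Thus $\EE[\Lambda(\bs s,t)]=1$ in all cases, and Markov's inequality applies.

(b) Let $v\in\mathcal V_m$ be the true variance profile, so that $\bs y_l-\bs s_l\sim\mathrm N(0,v_l)$ and $\bs y_l\sim\mathrm N(0,\gamma_i+v_l)$. For this $v$, the logarithm of the $l$th factor in \eqref{score} is
\[
\mathsf C\Big(\frac{\gamma_i}{v_l}\Big)+\frac{\log e}2\,\bs\zeta_l,\qquad
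\bs\zeta_l:=\frac{\bs y_l^2}{\gamma_i+v_l}-\frac{(\bs y_l-\bs s_l)^2}{v_l}.
\]
Keeping only this $v$ in \eqref{score} and using \eqref{count}, we get
\begin{equation}\label{lower}
\log\Lambda(\bs s,t)\ge(m-u)\phi_i+u\psi_i-2K\log(m+1)+\frac{\log e}2\sum_{l=1}^m\bs\zeta_l .
\end{equation}
Each $\bs\zeta_l$ is a difference of two squared standard normal variables, so it has mean zero and variance at most $8$. It is a function of $\bs s_l$, $\bs z_{i,t+l}$ and $\bs x_{i',t+l}$. Two of these terms are therefore independent unless Tx~$i'$ sends the same entry of the same word in both slots. An entry is sent at most once per burst, so each $\bs\zeta_l$ is correlated with at most $K$ terms, itself included. Hence $\mathrm{Var}\big(\sum_l\bs\zeta_l\big)\le8Km$.

Once $2K\log(m+1)\le m\delta/2$, the event in (b) and \eqref{lower} force $\sum_l\bs\zeta_l\le-m\delta/\log e$. By Chebyshev's inequality, this has probability at most $8K(\log e)^2/(m\delta^2)$. Enlarging $c$ covers the finitely many remaining $m$.
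\end{proof}

\section*{Appendix B; Proof of Proposition~\ref{sync}}
Two transmissions of $\bs s_i'$ are separated by at least $n_i$ slots. For large $n$ we have $n_i\ge n'$, so a window of length $n'$ meets at most one of them. Lemma~\ref{lem}(a) thus applies to every $t$ that is not an arrival time of Tx~$i$. Take a union bound and then average over the arrival times. By \eqref{lln}, the probability of a false mark at some $t\le\bs\tau_i^{(N_i)}$ is at most
\[
\EE\big[\bs\tau_i^{(N_i)}+1\big]\,2^{-n'\psi_i/2}=O(n)\,2^{-n'\psi_i/2}.
\]
This tends to zero if $c_0\ge3/\psi_i$ in \eqref{pre}. Since $\phi_i\ge\psi_i$, Lemma~\ref{lem}(b) with $\delta=\psi_i/2$ shows that the probability of some arrival time being unmarked is at most $N_ic/n'$, which also tends to zero.

For the second assertion, regard $\sqrt{a_{i'}}\,\bs x_{i',t}$ in \eqref{channel} as the signal and $\bs x_{i,t}$ as the interference. This is the same model, with signal variance $a_{i'}\gamma_{i'}>0$, interference variance $\gamma_i$ and $N_i$ interfering bursts. The first assertion applies to it. \hfill$\square$

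\section*{Appendix C; Proof of Proposition~\ref{main}}
An error requires either that $\hat{\bs\tau}_i^{(j)}$ is missing or wrong, or that maximizing the score on the true window fails. By Proposition~\ref{sync}, only the second event remains to be bounded.

Let $I$ be the right side of \eqref{cond}, and choose $\delta>0$ with $\eta_i+\delta<I-\theta_i\delta$. Let $\bs u$ be the number of slots of the true window in which Tx~$i'$ transmits. It is determined by the arrival times. The length of the intersection of two intervals is continuous in their endpoints, so \eqref{lln} and $n'=o(n)$ give $\bs u/n\to\ell_{i,j}$. Consequently,
\[
\frac1n\big((n_i-\bs u)\phi_i+\bs u\psi_i-n_i\delta\big)\to I-\theta_i\delta>\eta_i+\delta .
\]
By Lemma~\ref{lem}(b), the transmitted codeword scores more than $2^{n(\eta_i+\delta)}$ with high probability.

No other codeword of Tx~$i$ is sent in any slot of the window. By Lemma~\ref{lem}(a) and a union bound, the probability that one of them reaches this score is at most $2^{n\eta_i}\,2^{-n(\eta_i+\delta)}=2^{-n\delta}$. So the transmitted codeword is the unique maximizer with high probability. \hfill$\square$

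\section*{Appendix D; Proof of Proposition~\ref{sym}}
Since $\alpha<\theta<\mu$, the sum \eqref{lmax} equals $\theta-\alpha+(\theta+\alpha-\mu)^+$. The conditions \eqref{region} become $R_c>(\gamma/P-1/N)\lambda$, $R_c>\lambda$ and $h(R_c)>0$, where
\[
h(R):=\psi_\gamma+(\phi_\gamma-\psi_\gamma)\min\Big\{\frac\alpha\theta,\ \frac R\lambda-1\Big\}-R .
\]
(An inequality of this shape also occurs in \cite[Lemma~1]{M21}.) Put $R_0:=(1+\alpha/\theta)\lambda$. The function $h$ is affine on $[\lambda,R_0]$ and equals $G_\gamma-R$ for $R\ge R_0$.

Both $\psi_\gamma$ and $G_\gamma=(1-\alpha/\theta)\psi_\gamma+(\alpha/\theta)\phi_\gamma$ are continuous in $\gamma$ and increase strictly from zero. Hence
\[
h(\lambda)=\psi_\gamma-\lambda>0\iff\gamma>\bar\gamma_1,\qquad
h(R_0)=G_\gamma-R_0>0\iff\gamma>\bar\gamma_2 .
\]
If exactly one of these two values is positive, the affine piece has nonzero slope and vanishes at $F_\gamma\in[\lambda,R_0]$. The four combinations of signs therefore give $\{R>\lambda:h(R)>0\}=\mathcal I_\gamma$.

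It remains to order the roots. For $\gamma>0$, the sign of $\phi_\gamma-2\psi_\gamma$ is that of
\[
(1+\gamma)(1+a\gamma)^2-(1+a\gamma+\gamma)^2=\gamma(a^2\gamma^2-\gamma-1),
\]
which is the sign of $\gamma-\bar\gamma_0$. If $\bar\gamma_1=\infty$, then $\lambda>\psi_{\bar\gamma_0}$ and $\bar\gamma_2\le\bar\gamma_1$, as claimed. Otherwise, at $\gamma=\bar\gamma_1$,
\[
G_\gamma-R_0=\frac\alpha\theta(\phi_\gamma-2\psi_\gamma).
\]
If $\lambda<\psi_{\bar\gamma_0}$, then $\bar\gamma_1<\bar\gamma_0$, so this quantity is at most zero and $\bar\gamma_1\le\bar\gamma_2$. If $\lambda\ge\psi_{\bar\gamma_0}$, it is at least zero and $\bar\gamma_2\le\bar\gamma_1$. \hfill$\square$

\end{document}
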